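\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\Fp{\mathbb{F}_p}
\def\F{{\cal F}}
\def\PP{{\cal P}}
\def\CC{{\cal C}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\minimize{\mathop{\rm minimize}\limits}
\def\st{\mathop{\rm subject\ to}}
\def\dist{\mathop{\rm dist}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Commitment calendars and the effective dimension of convex stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the decision-hazard-decision format, controls fixed one step ahead do not add to the dimension of the Bellman equations. We determine what remains of this when each control is fixed at an arbitrary earlier date. We assume convex Lipschitz costs, bounded decisions and finitely supported Markovian noise. The answer depends on one integer $D$, the length of the longest chain of dates each of which falls while a control fixed at the previous one is pending. For a fixed calendar and an $N$-dimensional state, the worst-case number of trial points that deterministic algorithms need for accuracy $\eps$ is of order $\eps^{-ND/2}$ up to logarithms, once the control dimension and the number of Markov states are large enough. For fixed $N$, a class of calendars can be solved with polynomially many trial points, with or without randomization, if and only if $D$ is bounded on the class. The obstruction is that a scalar state can represent convex problems with $D-1$ stages and any state dimension. As an application, we consider linear day-ahead purchasing with one lossy battery, the number of periods per day being part of the input. The problem can be approximated in pseudo-polynomial time if the market closes at midnight, and it is strongly PSPACE-hard if the market closes at noon.
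\end{abstract}

\noindent\textbf{Keywords.} Stochastic optimal control, dynamic programming, convexity, lead times, complexity
\newline
\newline
\noindent\textbf{AMS subject classification codes.} 93E20, 90C39, 90C15, 68Q17

\section{Introduction}

Fix a filtered probability space $(\Omega,\F,(\F_t)_{t=0}^T,P)$ and, for each $t=1,\ldots,T$, a date $\gamma(t)\in\{0,\ldots,t-1\}$. We are concerned with the control problem
\begin{equation}\label{oc}
\begin{aligned}
&\minimize & &E\Bigg[\sum_{t=1}^T K_t(X_{t-1},U_t,X_t)\Bigg]\\
&\st & &X_t\in[0,1]^N\text{ is $\F_t$-measurable},\\
& & &U_t\in[0,1]^M\text{ is $\F_{\gamma(t)}$-measurable},\quad t=1,\ldots,T,
\end{aligned}
\end{equation}
where $X_0$ is given and the $K_t$ are random convex functions. The control $U_t$ is {\em committed} at time $\gamma(t)$, {\em used} at time $t$ and {\em pending} strictly between these times. We call $\gamma$ the {\em calendar}. Wait-and-see controls are thought of as minimized out in $K_t$. Each control enters a single cost term, so the costs link the stages only through the state $X$.

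The calendar $\gamma(t)=t-1$ gives the decision-hazard-decision format of Carpentier et al.~\cite{ccdmt}, in the Lagrangian form of Pennanen and Perkki\"o \cite[Section~4]{pp25}. Its cost-to-go functions live on $\reals^N$, whereas the usual device of adding committed controls to the state leads to $\reals^{N+M}$. This matters because the known worst-case bounds for stochastic dual dynamic programming (SDDP) on general convex problems grow exponentially with the state dimension; see \cite{lan22,zs22,lec26}.

Many applications have other calendars. Weekly plans are followed by hourly recourse \cite{pdccjr}, day-ahead markets close before the deliveries of the current day have ended, and orders have lead times. State augmentation then costs $M$ dimensions for every pending control. For which calendars can this be avoided, and what is the true dimension of \eqref{oc}?

Inventory theory gives a hint. With two suppliers whose lead times differ by one period, a scalar state suffices \cite{fuk64}, while for larger differences optimal orders depend on the outstanding ones \cite{ws77}. Delays are also known to make planning in finite Markov decision processes NP-hard \cite{wnll09}. In convex problems, however, a scalar state has been a source of tractability even with many controls \cite{hn19}. The lower bounds of \cite{zs22} concern particular algorithms, and the PSPACE-hardness result of \cite{ds06} uses decision-dependent probabilities; see also \cite{hkw16}. We know of no earlier classification of calendars.

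We give such a classification for Lipschitz costs and finitely supported Markovian noise. It is expressed in terms of an integer $D$, the {\em depth} of the calendar, which equals one in the decision-hazard-decision format. Complexity is measured by the number of trial points at which the costs are examined. We show that
\begin{enumerate}
\item the effective dimension of \eqref{oc} is $ND$. Optimal commitments depend on at most $D$ past states. For a fixed calendar, deterministic algorithms can reach accuracy $\eps$ with $O(\eps^{-ND/2}\log^D(1/\eps))$ trial points, and the exponent is optimal when $M$ and the number of Markov states are large enough;
\item for fixed $N$, a class of calendars has polynomial complexity if and only if its depths are bounded, and randomization does not change this;
\item under any calendar of depth $D$, a scalar state can represent every convex $(D-1)$-stage problem with Lipschitz costs, bounded decisions and finitely supported independent noises, whatever its dimension. For $\gamma(t)=(t-2)^+$ this can be done with independent noise, using two time steps per stage;
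\item a linear day-ahead problem with one lossy battery, Markovian net supply and arbitrarily many periods per day is strongly PSPACE-hard if the market closes at noon. If it closes at midnight, the problem can be approximated in pseudo-polynomial time.
\end{enumerate}
Thus the dimension reduction of \cite{ccdmt,pp25} extends to any fixed number of nested timescales, and it is lost completely when the lead time grows from one step to two.

Several ideas in the proofs come from elsewhere. That a device with little memory can check long messages by hidden random tests is familiar from interactive proofs \cite{con91,ds92}. We also use the arithmetization of quantified formulas \cite{sha92,she92}, secret sharing \cite{sha79} and a lower bound argument for the integration of convex functions \cite{knp96}. The exponent $N/2$ for a single convex function is classical \cite{dud74}, and our derivation of it uses Moreau envelopes in the spirit of \cite{aw86}.

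Section~\ref{sec:main} states the results. Section~\ref{sec:dp} treats the Bellman equations, and Section~\ref{sec:audit} develops the construction behind the lower bounds. The lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:battery}. The last section gives the algorithm.

\section{Dimensionality in control with commitments}\label{sec:main}

The randomness is modelled as in \cite[Section~6]{pp25}. Throughout, we assume the following.
\begin{itemize}
\item $(\theta_t)_{t=0}^T$ is a Markov chain with at most $m$ values at each time. The variables $\eta_0,\ldots,\eta_T$ are finitely supported, and $\theta,\eta_0,\ldots,\eta_T$ are mutually independent. The filtration is generated by $(\theta,\eta)$.
\item $X_0\in[0,1]^N$ is a function of $\xi_0:=(\theta_0,\eta_0)$, and $K_t$ depends on $\omega$ only through $\xi_t:=(\theta_{t-1},\theta_t,\eta_t)$.
\item Each $K_t(\cdot,\xi)$ is convex and $L$-Lipschitz on $\reals^{N+M+N}$ for the Euclidean norm $|\cdot|$.
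\end{itemize}
System equations and other constraints are covered when they can be replaced by exact penalties. We write $|\cdot|_1$ for the $\ell_1$-norm and $C$ for absolute constants.

Write $s\to t$ if a control committed at time $s$ is pending at time $t$, that is, if $\gamma(\tau)=s<t<\tau$ for some $\tau$. A {\em relay} of length $k\ge1$ is a sequence of times $t_1\to t_2\to\cdots\to t_k$. The {\em depth} $D$ of $\gamma$ is the maximal length of a relay.

The decision-hazard-decision calendar has $D=1$. Weekly planning with hourly recourse has $D=2$, whatever the number of hours in a week. More generally, take $k$ nested partitions of time, such as years, months and days, and commit each control at the start of one of the periods in which it is used. Then $D\le k+1$, since every arrow from a boundary of one partition leads to a time that is not a boundary of that partition. On the other hand, the calendar $\gamma(t)=(t-2)^+$ has $D=T$, although at most one control is pending at any time.

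\begin{theorem}[Dimension of optimal feedback]\label{feedback}
Problem \eqref{oc} has an optimal solution with the following property. For every $t$ there is a relay $t_1\to\cdots\to t_k=t$, determined by $\gamma$ and $t$, such that the controls $U_\tau$ with $\gamma(\tau)\le t<\tau$ and the $\F_t$-conditional expectation of the remaining costs are functions of $(X_{t_i},\theta_{t_i})_{i=1}^k$.
\end{theorem}

To show that $ND$ is also the dimension that governs computation, we need a measure of complexity. An algorithm is given $\gamma$, $N$, $M$, $L$, $X_0$ and the law of the noise. A {\em query} is a trial point $(t,x,u)$ with $x\in[0,1]^N$ and $u\in[0,1]^M$. It returns the value and the subdifferential of $K_t(\cdot,\xi)$ at $(x,u,x')$ for all $x'\in[0,1]^N$ and all $\xi$. This is the information needed to compute one SDDP cut. An algorithm has {\em accuracy} $\eps$ if, on every instance, it returns a number within $\eps$ of the optimum value. A randomized algorithm must do so with probability at least $2/3$. Queries are counted in the worst case.

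\begin{theorem}[Upper bound]\label{upper}
Let $0<\eps\le L$ and $d:=N+MT$. There is a deterministic algorithm of accuracy $\eps$ that makes at most $TR^D$ queries, where
\[
R:=C\,m\,d^2\log(2dL/\eps)\,(16NTL/\eps)^{N/2}.
\]
If the data are rational and each $K_t(\cdot,\xi)$ is given as a maximum of affine functions, its running time is polynomial in $TR^D$ and the input size.
\end{theorem}

The number of pending controls does not appear in the exponent. The next result holds for every calendar.

\begin{theorem}[Lower bounds]\label{lower}
Let $\gamma$ be a calendar of depth $D$.
\begin{enumerate}
\item[(a)] There is a $c>0$, depending only on $N$ and $D$, such that if $M\ge ND$, $m\ge4D^2$ and $0<\eps\le cL$, then every deterministic algorithm of accuracy $\eps$ needs at least $c(L/\eps)^{ND/2}$ queries. The supports of the $\eta_t$ in the hard instances grow with $L/\eps$.
\item[(b)] Let $D\ge3$. For every integer $n\ge2$, there are parameters with $N=1$ and $M,m,L/\eps\le(nD)^C$ for which every randomized algorithm of accuracy $\eps$ needs at least $n^{D-2}$ queries, even when $\eta$ is deterministic.
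\end{enumerate}
\end{theorem}

\begin{corollary}[Dichotomy]\label{dichotomy}
Fix $N\ge1$ and a class of calendars. If the depths in the class are bounded, a deterministic algorithm reaches accuracy $\eps\le L$ with a number of queries polynomial in $T$, $M$, $m$ and $L/\eps$. Otherwise, not even a randomized algorithm does.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{upper}. Given a polynomial bound, fix a calendar in the class for which $D-2$ exceeds $C$ times its degree, and let $n\to\infty$ in Theorem~\ref{lower}(b). For $N>1$, add dummy state variables.
\end{proof}

Theorem~\ref{lower}(b) rests on a representation result. Consider the multistage problem
\begin{equation}\label{ms}
\minimize\quad E\Bigg[\sum_{j=1}^k g_j(z_{j-1},z_j,\zeta_j)\Bigg],
\end{equation}
where $z_0=0$, each $z_j\in[0,1]^n$ is a function of $\zeta_1,\ldots,\zeta_j$, and the $\zeta_j$ are independent with values in $\{1,\ldots,n\}$. Each $g_j(\cdot,\cdot,c)$ is convex and Lipschitz on $\reals^{2n}$. We normalize the costs so that they are $1$-Lipschitz for $|\cdot|_1$ and take values in $[0,1]$ on the unit cube. We say that an instance of \eqref{oc} {\em represents} \eqref{ms} if the optimum values agree and every feasible solution of \eqref{oc} yields a feasible solution of \eqref{ms} of no greater cost, by taking conditional expectations of subvectors of $U$.

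\begin{theorem}[Universality of a scalar state]\label{universal}
Problem \eqref{ms} is represented by an instance of \eqref{oc} with $N=1$ and $M=3n$ in each of the following cases.
\begin{enumerate}
\item[(a)] The calendar is any given one of depth $D\ge k+1$. Here $m\le3kn^2$, $L\le Ckn$ and $\eta$ is deterministic.
\item[(b)] The calendar is $\gamma(t)=(t-2)^+$ with $T=2k$. Here the noise is stagewise independent, that is, $m=1$. Each $\eta_t$ has at most $n(n+1)$ values and $L\le Cn^5$.
\end{enumerate}
In both cases, the answer to a query depends only on the restriction of one $g_j$ to an arbitrarily small neighbourhood of one point of $[0,1]^{2n}$, and this point is determined by the query.
\end{theorem}

The phenomenon does not require artificial costs. Consider a battery with capacity $\bar X$ and charging efficiency $1/2$. In period $t$, an amount $U_t$ bought in advance at a deterministic price $c_t\in[0,1]$ is delivered. The net supply $W_t$ is a function of $\theta_t$, surplus may be spilled, and a shortfall $S_t$ has unit price. With $X_0=0$ and adapted $(X,S)$, the problem is
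\begin{equation}\label{bat}
\begin{aligned}
&\minimize & &E\sum_{t=1}^T(c_tU_t+S_t)\\
&\st & &U_t+W_t+S_t\ge\max\{X_t-X_{t-1},\,2(X_t-X_{t-1})\},\\
& & &X_t\in[0,\bar X],\quad U_t\in[0,1],\quad S_t\ge0.
\end{aligned}
\end{equation}
A day consists of $2H$ periods. The market {\em closes at midnight} if the purchases for each day are committed at the start of that day. It {\em closes at noon} if they are committed $H$ periods earlier, those for the first day being committed at time $0$. The input consists of $H$, $\bar X$ and, for each period, the price, the values of $W_t$ and the transition matrix of $\theta$, all rational.

\begin{theorem}[Day-ahead storage]\label{battery}
If the market closes at midnight, the optimum value of \eqref{bat} can be computed within $\eps$ in time polynomial in the input size, $\bar X$ and $1/\eps$. If it closes at noon, this task is PSPACE-hard even when $\bar X$ and $1/\eps$ are integers given in unary.
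\end{theorem}

\begin{remark}
The exact exponent $ND/2$ is proved for deterministic algorithms only. For randomized algorithms and fixed $N$, our results show that the degree of the polynomial in Corollary~\ref{dichotomy} grows linearly with $D$. The proof of Theorem~\ref{battery} uses the charging loss and says nothing about a lossless battery.
\end{remark}

\section{Dynamic programming with pending controls}\label{sec:dp}

Let
\[
\PP_t:=\{\tau\mid\gamma(\tau)<t<\tau\},\qquad \CC_t:=\{\tau\mid\gamma(\tau)=t\}
\]
index the controls pending and committed at time $t$, and write $u_I:=(u_\tau)_{\tau\in I}$. We have $\PP_0=\PP_T=\emptyset$ and $\PP_t\cup\CC_t=\{t+1\}\cup\PP_{t+1}$ for $t<T$. With $u=u_{\PP_t\cup\CC_t}$, the Bellman equations for the augmented state are $J_T=0$ and
\begin{equation}\label{be}
\begin{aligned}
Q_t(x,u,\theta)&=E\Big[\min_{x'}\{K_{t+1}(x,u_{t+1},x')+J_{t+1}(x',u_{\PP_{t+1}},\theta_{t+1})\}\,\Big|\,\theta_t=\theta\Big],\\
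J_t(x,u_{\PP_t},\theta)&=\min_{u_{\CC_t}}Q_t(x,u,\theta),
\end{aligned}
\end{equation}
where the minima are over unit cubes. By induction, $Q_t$ and $J_t$ are finite and convex in $(x,u)$ on the whole space. They are $L$-Lipschitz in $x$ and in each $u_\tau$ separately, because each of these variables enters only one cost term. Since there are finitely many scenarios, the usual backward induction shows that the optimum value of \eqref{oc} is $EJ_0(X_0,\theta_0)$. It also shows that decisions attaining the minima in \eqref{be} are optimal and have conditional expected remaining cost $J_t$.

If $\PP_t\ne\emptyset$, define the {\em parent} of $t$ by $t^*:=\max\{\gamma(\tau)\mid\tau\in\PP_t\}$. Every $\tau\in\PP_t$ satisfies $\gamma(\tau)\le t^*<t<\tau$, so
\begin{equation}\label{parent}
t^*\to t\qquad\text{and}\qquad\PP_t\subseteq\PP_{t^*}\cup\CC_{t^*}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{feedback}]
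Fix a minimizer in \eqref{be} for each value of the arguments, and let $(X,U)$ be the resulting optimal solution. Then $U_{\CC_t}$ and the conditional expected remaining cost are functions of $(X_t,U_{\PP_t},\theta_t)$. If $\PP_t=\emptyset$, the relay consisting of $t$ alone will do. Otherwise, by \eqref{parent} and induction on $t$, the vector $U_{\PP_t}$ is a function of the values of $(X,\theta)$ along a relay that ends at $t^*$. Append $t$ to this relay.
\end{proof}

\section{Passing decisions through a small state}\label{sec:audit}

A scalar state cannot carry a vector from one stage to another, but it can carry one randomly chosen coordinate. If two controls have both been committed before the coordinate is chosen, the expected cost of disagreeing on it is proportional to the $\ell_1$-distance between them. This section makes the idea precise.

An {\em audit} $\alpha$ consists of
\begin{itemize}
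\item a writing time $a=a_\alpha$ and a reading time $b=b_\alpha>a$,
\item a message $w_\alpha\in[0,1]^N$, which is either a subvector of $U_a$ or a function of $\xi_a$,
\item a reading cost $r_\alpha(x,U_b,\xi_b)$, convex and Lipschitz in $(x,U_b)$ and $\Lambda$-Lipschitz in $x$.
\end{itemize}
Given $A$ audits, let $\alpha_0,\ldots,\alpha_T$ be independent draws, independent also of all other sources of randomness. The draw $\alpha_t$ equals each audit with writing time $t$ with probability $1/(2A)$ and is blank otherwise. Let $\lambda_t$ be the last nonblank draw up to time $t$, or blank if there is none. It will be a component of $\theta_t$. Note that $\lambda_t$ determines $\alpha_t$.

The audit $\alpha$ is {\em completed} on the event $\Omega_\alpha:=\{\lambda_{b-1}=\alpha\}$. With probability at least $1/2$, no audit is drawn in a given set of times. Hence
\begin{equation}\label{complete}
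P(\Omega_\alpha\mid\F_a)\ge\tfrac12\one_{\{\alpha_a=\alpha\}}\qquad\text{and}\qquad P(\Omega_\alpha\mid\F_s)\ge\frac1{4A}\quad\text{for }s<a.
\end{equation}
Let the message of a blank be $0$, put $X_0:=w_{\alpha_0}$ and define
\[
K^0_t(x,u,x'):=\sum_{\alpha:\,b_\alpha=t}\one_{\Omega_\alpha}r_\alpha(x,u,\xi_t)+
\begin{cases}
\Lambda|x'-x|&\text{if $\alpha_t$ is blank},\\
\Lambda|x'-w_{\alpha_t}|&\text{otherwise}.
\end{cases}
\]
This is a convex Lipschitz function that depends on $\omega$ only through $\xi_t$.

\begin{lemma}\label{audit}
For all $(X,U)$ and in every scenario,
\[
\sum_{t=1}^TK^0_t(X_{t-1},U_t,X_t)\ge\sum_\alpha\one_{\Omega_\alpha}r_\alpha(w_\alpha,U_{b_\alpha},\xi_{b_\alpha}).
\]
Equality holds for the adapted process $X_t=w_{\lambda_t}$.
\end{lemma}

\begin{proof}
If $\alpha$ is completed, then by the triangle inequality the penalty terms at times $a,\ldots,b-1$ add up to at least $\Lambda|X_{b-1}-w_\alpha|$. This is at least $r_\alpha(w_\alpha,U_b,\xi_b)-r_\alpha(X_{b-1},U_b,\xi_b)$. Distinct completed audits occupy disjoint sets of times. All penalties vanish when $X_t=w_{\lambda_t}$.
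\end{proof}

Fix a relay $t_1\to\cdots\to t_D$ and, for $j<D$, a time $\tau_j$ with $\gamma(\tau_j)=t_j<t_{j+1}<\tau_j$. The $\tau_j$ are distinct. To {\em compare} a subvector of $U_{\tau_{j-1}}$ with a subvector of $U_{\tau_j}$ means to introduce the following audit. It writes the subvector that is used first and, when the other one is used, charges $\Lambda$ times its distance from the state. Both controls are $\F_{t_j}$-measurable, and the writing time $\min\{\tau_{j-1},\tau_j\}$ exceeds $t_j$. By \eqref{complete}, the expected contribution of a comparison in Lemma~\ref{audit} is therefore at least $\Lambda/(4A)$ times the expected distance between the two subvectors.

\begin{proof}[Proof of Theorem~\ref{universal}]
Define the convex functions
\[
G_j(y,z,h):=\max_{c=1,\ldots,n}\{g_j(y,z,c)+h_c-1\},\qquad y,z,h\in\reals^n,
\]
where for $j=1$ the argument $y$ is replaced by $0$ here and below. For arguments in the unit cube, with $e_c$ the $c$th unit vector,
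\begin{equation}\label{G}
\begin{aligned}
G_j(y,z,e_c)&=g_j(y,z,c),\\
G_j(y,z,h)&\ge g_j(z',z,c)-|y-z'|_1-(1-h_c).
\end{aligned}
\end{equation}
The $g_j$ will enter the costs only through terms $G_j(U_t)$, at most one for each $t$. This gives the last claim of the theorem.

(a) Reveal $\zeta_j$ at time $t_j$, and let $\theta_t$ consist of $\lambda_t$ and the most recently revealed $\zeta_j$. Write $U_{\tau_j}=(y_j,z_j,h_j)$ for $j\le k$. For $j\ge2$ and each $i$, compare $z_{j-1,i}$ with $y_{j,i}$. For each $j$ and $c$, introduce an audit that writes $\one_{\{\zeta_j=c\}}$ at time $t_j+1$ and charges $\Lambda|x-h_{j,c}|$ at time $\tau_j$. This is possible because $\zeta_j$ is a function of $\xi_{t_j+1}$ and $\tau_j>t_{j+1}\ge t_j+1$. There are $A\le2kn$ audits. Put $\Lambda=4A$, and let $K_t$ be $K^0_t$ plus the term $G_j(u)$ when $t=\tau_j$. The bounds on $m$ and $L$ follow.

By Lemma~\ref{audit} and \eqref{complete}, the cost of a feasible solution is at least
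\begin{equation}\label{repr}
E\Bigg[\sum_{j=1}^k\big(G_j(y_j,z_j,h_j)+1-h_{j,\zeta_j}\big)+\sum_{j=2}^k|y_j-z_{j-1}|_1\Bigg].
\end{equation}
By \eqref{G}, this is at least $E\sum_jg_j(z_{j-1},z_j,\zeta_j)$. Each $z_j$ is a function of $\zeta_1,\ldots,\zeta_j$ and of draws that are independent of $\zeta$. Hence $\bar z_j:=E[z_j\mid\zeta]$ is feasible in \eqref{ms}, and by Jensen's inequality its cost is no greater. Conversely, given a feasible $z$ in \eqref{ms}, the choice $U_{\tau_j}=(z_{j-1},z_j,e_{\zeta_j})$, $X_t=w_{\lambda_t}$ is feasible in \eqref{oc} and has the same cost.

(b) We first describe a variant of the audits and then merge $\lambda_t$ into the state. Write $U_t=(y^t,z^t,h^t)$. Let $o^t:=y^t$ for odd $t$, $o^t:=z^t$ for even $t>0$, and $o^0:=0$. The noises $\eta_0,\ldots,\eta_{T-1}$ are independent labels. At time $2j-2$ the label is $(i,\zeta_j)$. At an odd time it is blank with probability $1/2$ and $(i,0)$ otherwise. In both cases $i$ is a fresh uniform index in $\{1,\ldots,n\}$, and a label drawn at time $t$ has the message $o^t_i$. Let $\lambda_t$ be the last nonblank label and $w_t$ its message. At time $t$ we wish to charge $r_{t,\lambda_{t-1}}(w_{t-1},U_t)$, where
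\[
r_{t,(i,c)}(x,u):=\begin{cases}2(1-h_c)&\text{if $t$ is even and $c\ne0$},\\ 2n|x-y_i|&\text{otherwise},\end{cases}
\]
and, in addition, $G_j(U_t)$ when $t=2j$. For $t\ge2$, the label $\eta_{t-1}$ is independent of $\F_{t-2}$, and hence of $U_{t-1}$ and $U_t$. The expected reading costs are thus at least
\[
\sum_{t=2}^TE|y^t-o^{t-1}|_1+\sum_{j=1}^kE(1-h^{2j}_{\zeta_j}).
\]
With $(y_j,z_j,h_j):=U_{2j}$, the total is at least \eqref{repr}. The reading costs vanish for the feasible choice $y^t=o^{t-1}$, $h^{2j}=e_{\zeta_j}$. As in (a), these charges represent \eqref{ms}.

Number the labels by $l=1,\ldots,n':=n(n+1)$ and put $Z_t:=3\lambda_t+w_t$. Then $Z_0$ is a function of $\eta_0$, and $Z$ obeys the system equation
\begin{equation}\label{sys}
Z_t=Z_{t-1}\ \text{ if $\eta_t$ is blank},\qquad Z_t=3\eta_t+o^t_i\ \text{ otherwise}.
\end{equation}
Consider the deterministic convex function
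\[
\rho_t(Z,u):=\max_l\{r_{t,l}(Z-3l,u)+2n(6lZ-9l^2)\},
\]
and note that $6lZ-9l^2=Z^2-(Z-3l)^2$. Let $u$ lie in the unit cube and let $Z=3l+w$ with $w\in[0,1]$. The $l$th term is at least $2n(Z^2-1)$. For $l'\ne l$ we have $\delta:=|Z-3l'|\ge2$, and the $l'$th term is at most $2n(\delta+1+Z^2-\delta^2)\le2n(Z^2-1)$. Hence
\[
\rho_t(3l+w,u)=r_{t,l}(w,u)+2n(9l^2+6lw).
\]

We charge $\rho_t(Z_{t-1},U_t)$ in place of the reading cost and refund the excess $2n(9l^2+6lw)$ in advance. A label drawn at an odd time $t$ incurs the excess once. A label drawn at an even time $t$ incurs it $3/2$ times in $\F_t$-conditional expectation. Subtract the corresponding multiple of the excess from the cost at time $t$. It is an affine function of $U_t$ determined by $\eta_t$. For $t=0$, subtract its expectation from the cost at time $1$. The expected total cost is then the same as before.

Finally, $\rho_t$ is Lipschitz in $Z$ with a constant $\Lambda'\le Cn^3$. Since $Z$ is overwritten at even times, an error in \eqref{sys} affects at most two of the $\rho_t$. We may therefore replace \eqref{sys} by a penalty of $2\Lambda'$ times the absolute error. The state $X_t:=Z_t/(3n'+1)$ gives an instance of \eqref{oc} with $m=1$ and $L\le Cn^5$.
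\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{sec:lower}

In part (a), the controls are forced to record $D-1$ independent states, and one more is held in $X$. The optimum value becomes an integral in dimension $ND$.

\begin{proof}[Proof of Theorem~\ref{lower}(a)]
Let $n$ be a positive integer, $\Gamma:=\{1/n,2/n,\ldots,1\}^{ND}$ and $\beta:=1/(2n^2)$. For $S\subseteq\Gamma$, define
\[
f_S(y):=\max_{g\in\Gamma}\{2g\cdot y-|g|^2+\beta\one_S(g)\}=|y|^2-\min_{g\in\Gamma}\{|y-g|^2-\beta\one_S(g)\}.
\]
This function is convex and $\ell$-Lipschitz with $\ell:=2\sqrt{ND}$, and $f_S(g)=|g|^2+\beta\one_S(g)$ on $\Gamma$. Near a given point $y$, it depends on $S$ only through $S\cap\Gamma(y)$, where $\Gamma(y)$ is the set of $g$ for which $|y-g|^2$ is within $\beta$ of its minimum over $\Gamma$. In each coordinate, the second difference of $(y_i-g_i)^2$ along the grid is $2/n^2>2\beta$. So at most two values of $g_i$ occur in $\Gamma(y)$, and $\Gamma(y)$ has at most $2^{ND}$ points.

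Take $t_j$ and $\tau_j$ as in Section~\ref{sec:audit} and put $\tau_D:=\tau_{D-1}$. If $D=1$, take $t_1=0$ and $\tau_1=1$ instead. Let $\zeta=(\zeta_1,\ldots,\zeta_D)$ be uniform on $\Gamma$, with $\zeta_j\in\reals^N$, and put $\eta_{t_j}:=\zeta_j$. For $j<D$, let $U_{\tau_j}$ contain subvectors $h^j_1,\ldots,h^j_j\in[0,1]^N$. Introduce the following audits.
\begin{itemize}
\item For $i<j<D$, compare $h^{j-1}_i$ with $h^j_i$.
\item For $j<D$, the audit $\kappa_j$ writes $\zeta_j$ at time $t_j$ and charges $\Lambda|x-h^j_j|$ at time $\tau_j$.
\item The audit $\kappa_D$ writes $\zeta_D$ at time $t_D$ and charges $\phi\,f_S(h^{D-1}_1,\ldots,h^{D-1}_{D-1},x)$ at time $\tau_D$. Here $\phi$ is the indicator of the event that $\alpha_{t_j}=\kappa_j$ for all $j\le D$.
\end{itemize}
There are $A\le D^2$ audits. Put $\Lambda:=4A\ell$ and $K_t:=K^0_t$. Let $\theta_t$ consist of $\lambda_t$ and the indicator of the event that $\alpha_{t_j}=\kappa_j$ for all $t_j\le t$. This is a Markov chain with at most $2(A+1)\le4D^2$ values.

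The event $G:=\{\phi=1\}\cap\Omega_{\kappa_D}$ is independent of $\zeta$, and $P(G)\ge\frac12(2A)^{-D}$. We claim that the optimum value is $P(G)Ef_S(\zeta)$. By Lemma~\ref{audit}, the feasible choice $h^j_i=\zeta_i$ attains this value. For any feasible $U$,
\[
f_S(h^{D-1}_1,\ldots,h^{D-1}_{D-1},\zeta_D)\ge f_S(\zeta)-\ell\sum_{j<D}|h^j_j-\zeta_j|-\ell\sum_{i<j<D}|h^j_i-h^{j-1}_i|.
\]
Multiply by $\one_G$ and take expectations. The comparisons pay for the last sum. By the first inequality in \eqref{complete}, the audit $\kappa_j$ with $j<D$ contributes at least
\[
\tfrac12\Lambda E\big[\one_{\{\alpha_{t_j}=\kappa_j\}}|h^j_j-\zeta_j|\big]\ge\ell E\big[\one_G|h^j_j-\zeta_j|\big],
\]
so these audits pay for the first sum. This proves the claim.

Suppose that a deterministic algorithm makes fewer than $n^{ND}/2^{ND+1}$ queries when $S=\emptyset$. Each query involves $f_S$ near at most one point $y$. Let $S$ be the complement of the union of the corresponding sets $\Gamma(y)$. It contains at least half of $\Gamma$, and the algorithm gives the same output for $S$ as for $\emptyset$. The two optimum values differ by at least $P(G)/(4n^2)$, which exceeds $2\eps$ if $n^2<P(G)/(8\eps)$. Take the largest such $n$. The Lipschitz constant of the costs is bounded in terms of $N$ and $D$, so scaling the costs completes the proof.
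\end{proof}

Part (b) uses the secret sharing scheme of \cite{sha79} recursively. Let $p>n$ be a prime, and consider the tree of sequences $(r_1,\ldots,r_j)$, $0\le j\le k$, of nonzero elements of the field $\Fp$. Give the root a value. A node with $j<k$ and value $s$ independently draws a uniformly distributed polynomial $q$ of degree less than $n$ with $q(0)=s$, and gives its child $r$ the value $q(r)$.

\begin{lemma}\label{secret}
The joint law of the values of fewer than $n^k$ given leaves does not depend on the value of the root.
\end{lemma}

\begin{proof}
This is trivial for $k=0$. For $k\ge1$, call a child of the root heavy if at least $n^{k-1}$ of the given leaves lie in its subtree. There are at most $n-1$ heavy children, so by interpolation their values are independent and uniform whatever the root value. Given the values of all children, the subtrees are independent. By induction, the law of the given leaves in any other subtree does not depend on the value of its child.
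\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(b)]
Let $k:=D-2$ and choose a prime $p$ with $2kn<p\le4kn$. Label the tree as above with root value $0$ or $1$, and let $s_l$ be the value of the leaf $l$. For each labelling we define a problem of the form \eqref{ms} with $k+1$ stages, numbered $0,\ldots,k$. Its noises $r_1,\ldots,r_k$ are uniform on $\Fp\setminus\{0\}$.

Associate with a polynomial $q$ the matrix $(\one_{\{q(r)=s\}})_{r,s\in\Fp}$, and let $\Pi$ be the convex hull of the matrices of all polynomials of degree less than $n$. The decision at stage $j$ is a pair of matrices $B_j\in[0,1]^{p\times p}$ and $h_j\in[0,1]^{k\times p}$. For a leaf $l=(l_1,\ldots,l_k)$, let $e_l:=\sum_je_{j,l_j}$, where the $e_{j,r}$ are the matrix units. Let $\delta_l$ be the affine function that agrees with $|h-e_l|_1$ on the unit cube, and put
\[
\Phi(B,h):=\max\Big\{0,\ \max_l\{1-B(0,s_l)-2\delta_l(h)\}\Big\}.
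\]
With distances taken in $|\cdot|_1$, the total cost is
\begin{multline*}
B_0(0,1)+2|h_0|_1+\Phi(B_k,h_k)\\
+\sum_{j=1}^k\Big(\dist(B_{j-1},\Pi)+|B_j(0,\cdot)-B_{j-1}(r_j,\cdot)|_1+2|h_j-h_{j-1}-e_{j,r_j}|_1\Big).
\end{multline*}
Let $s_j$ and $q_j$ be the value and the polynomial of the node $(r_1,\ldots,r_j)$, with $q_k$ the constant $s_k$. If the root value is $0$, the cost vanishes when $B_j$ is the matrix of $q_j$ and $h_j=\sum_{i\le j}e_{i,r_i}$. The optimum value is then $0$.

Let the root value be $1$. Distinct polynomials of degree less than $n$ agree at fewer than $n$ points. Hence, for every such $q$ and every matrix $B$,
\[
\frac1{p-1}\sum_{r\ne0}B(r,q(r))-B(0,q(0))\le\frac n{p-1}+\dist(B,\Pi).
\]
Indeed, this holds at the vertices of $\Pi$, and the left side is linear and $1$-Lipschitz. Since $s_j=q_{j-1}(r_j)$, the variables $a_j:=B_j(0,s_j)$ satisfy $a_0=B_0(0,1)$ and
\[
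Ea_j\le Ea_{j-1}+\frac n{p-1}+E\dist(B_{j-1},\Pi)+E|B_j(0,\cdot)-B_{j-1}(r_j,\cdot)|_1.
\]
Also $\Phi(B_k,h_k)\ge1-a_k-2|h_k-e_{(r_1,\ldots,r_k)}|_1$, and the terms of the cost that involve only $h$ add up to at least $2|h_k-e_{(r_1,\ldots,r_k)}|_1$. Summing shows that the optimum value is at least $1-kn/(p-1)\ge1/2$.

The labelling enters only through $\Phi$. On the unit cube, $\delta_l+\delta_{l'}\ge2$ for $l\ne l'$. So for a given $h$ at most one leaf has $\delta_l(h)<1$, and the terms of all other leaves are at most $-1$. Near any point of the cube, $\Phi$ thus depends on at most one leaf value, and the leaf is determined by the point.

Normalize the costs by a factor polynomial in $kp$ and apply Theorem~\ref{universal}(a). We obtain instances with $N=1$ and an $\eps$ such that $M,m,L/\eps\le(nD)^C$ and the optimum values for the two root values differ by more than $2\eps$. Each query can be answered from one leaf value.

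Fix the random bits of an algorithm that always makes fewer than $n^k$ queries, and let the labelling be random. The probability of a given sequence of observed leaf values is the probability that certain given leaves, fewer than $n^k$, have given values. By Lemma~\ref{secret}, the output has the same law for both root values. It cannot be accurate with probability $2/3$ for both.
\end{proof}

\begin{remark}
Using Theorem~\ref{universal}(b) in the last proof gives the lower bound $n^{T/2-1}$ for $\gamma(t)=(t-2)^+$ and even $T\ge4$. The instances have a scalar state and stagewise independent noise, and $M$, $L/\eps$ and the sizes of the supports are at most $(nT)^C$.
\end{remark}

\section{Proof of Theorem~\ref{battery}}\label{sec:battery}

Minimizing out $S_t$ and dividing the state by $\bar X$ turns \eqref{bat} into an instance of \eqref{oc} with $N=M=1$ and $L\le3\bar X+1$. Each $K_t$ is a maximum of three affine functions. If the market closes at midnight, then $D=2$, and the first claim follows from Theorem~\ref{upper}.

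For the second claim we reduce from the PSPACE-complete problem of deciding a prenex quantified Boolean formula whose matrix is a conjunction of clauses with at most three literals \cite{sm73}. The next lemma is a linear relaxation of Shen's version \cite{she92} of the interactive proof of \cite{sha92}. Below, ``polynomial'' refers to the size of the formula.

\begin{lemma}\label{qbf}
From such a formula one can compute in polynomial time an integer $k$, a polynomially bounded prime $p$, variables $v_1,\ldots,v_n$ with dates in $\{0,\ldots,k\}$ and, for each $j=1,\ldots,k$, a list of equations $a\cdot v=b(r_j)$. Here $a\in\{-1,0,1\}^n$ vanishes on the variables of date greater than $j$, and $b:\Fp\to\{-3,\ldots,3\}$. If $r_1,\ldots,r_k$ are independent and uniform on $\Fp$, the following hold.
\begin{enumerate}
\item[(i)] If the formula is true, the equations have a solution $v\in[0,1]^n$ in which each variable of date $j$ is a function of $r_1,\ldots,r_j$.
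\item[(ii)] Let the formula be false and let $v\in[0,1]^n$ be random. Assume that each $r_j$ is independent of the vector formed by $r_1,\ldots,r_{j-1}$ and the variables of date less than $j$. Then the sum $\Delta$ of the absolute errors in the equations has expectation at least the reciprocal of a fixed polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that each Boolean variable occurs at most three times. To achieve this, replace its occurrences by new innermost existential variables, and tie these to it by a cycle of implications. Let the variables be $x_1,\ldots,x_\nu$ in the order of quantification, and let there be $l$ clauses. Put $k:=\nu(\nu+1)$ and choose a prime $p\in[6k,12k]$.

Let $\chi_i$ be the multilinear polynomial over $\Fp$ that agrees with the $i$th clause on Boolean points, and put $f_k:=\chi_1\cdots\chi_l$. For $i=\nu,\ldots,1$ in turn, first linearize in each of the $\nu$ variables and then eliminate the quantifier of $x_i$. This defines polynomials $f_{k-1},\ldots,f_0$ by
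\[
f_{j-1}(x)=\Psi_j\big(x_{i_j},\,f_j(x)|_{x_{i_j}=0},\,f_j(x)|_{x_{i_j}=1}\big),
\]
where $x_{i_j}$ is the variable treated at that step. The function $\Psi_j(x,s,s')$ is $(1-x)s+xs'$ for a linearization, $ss'$ for a universal quantifier and $1-(1-s)(1-s')$ for an existential one. Every $f_j$ has degree at most three in each variable, and $f_0$ is the constant truth value of the formula.

Let $x^0:=0$, and let $x^j$ be $x^{j-1}$ with coordinate $i_j$ replaced by $r_j$. Let $q^*_j$ be $f_j$ as a polynomial in coordinate $i_j$, the other coordinates being those of $x^{j-1}$. For a univariate $q$, put $\psi_j(q):=\Psi_j(x^{j-1}_{i_j},q(0),q(1))$. Then $q^*_j$ is determined by $r_1,\ldots,r_{j-1}$, and
\[
\psi_j(q^*_j)=f_{j-1}(x^{j-1}),\qquad q^*_j(r_j)=f_j(x^j).
\]

Let $s$ range over $\Fp$ and $q$ over the $p^4$ polynomials of degree at most three. For $j=1,\ldots,k$, introduce variables $h_{j,s}$ of date $j$ and $\mu_{j,q}$ of date $j-1$. For $i=0,\ldots,l$, introduce variables $w_{i,s}$ of date $k$. With $\bar\mu_j(s):=\sum_{q:\,q(r_j)=s}\mu_{j,q}$, consider the inequalities
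\begin{gather}
h_{j,s}\ge\one_{\{r_j=s\}},\qquad\sum_q\mu_{j,q}\le1,\qquad w_{0,1}\ge1,\qquad\mu_{1,q}\le0\ \text{ if }\psi_1(q)\ne1,\label{fixed}\\
\mu_{j+1,q}\le\bar\mu_j(\psi_{j+1}(q)),\qquad w_{i-1,s}\le w_{i,\,s\chi_i(x^k)},\qquad w_{l,s}\le\bar\mu_k(s).\label{random}
\end{gather}
Each inequality in \eqref{random} has the form $\ell(v)\le0$ with $\ell\le1$ on the unit cube. The coefficients of $\ell$ depend on $(r_i)_{i\in I}$ for a fixed set $I$ of at most three indices. Replace the inequality by the deterministic inequalities
\[
\ell_{(s_i)}(v)\le\sum_{i\in I}(1-h_{i,s_i}),\qquad(s_i)\in\Fp^I,
\]
where $\ell_{(s_i)}$ is the version of $\ell$ for $r_i=s_i$. Assign the first inequalities in \eqref{fixed} to list $j$ and all others to list $k$. Turn each inequality into an equation by adding a sum of polynomially many new slack variables in $[0,1]$, whose date is the number of the list.

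If the formula is true, let $h_{j,\cdot}$, $\mu_{j,\cdot}$ and $w_{i,\cdot}$ be the indicators of $r_j$, $q^*_j$ and $\chi_1(x^k)\cdots\chi_i(x^k)$, respectively. All inequalities hold, which gives (i).

In case (ii), each inequality in \eqref{fixed} and \eqref{random} holds up to an error $\Delta$. Put $a_j:=\mu_{j,q^*_j}$ and $\bar a_j:=\bar\mu_j(f_j(x^j))$. Since $\psi_1(q^*_1)=0$, we get
\[
a_1\le\Delta,\qquad a_{j+1}\le\bar a_j+\Delta,\qquad\bar a_k\ge1-(l+2)\Delta.
\]
A polynomial $q\ne q^*_j$ agrees with $q^*_j$ at no more than three points, and $r_j$ is independent of $(\mu_{j,\cdot},q^*_j)$. Thus $E\bar a_j\le Ea_j+(3/p)(1+E\Delta)$. Combining these inequalities gives
\[
1-(l+2)E\Delta\le kE\Delta+\tfrac12(1+E\Delta),
\]
so that $E\Delta\ge1/(2k+2l+5)$.
\end{proof}

We next observe that the operation of the battery is trivial once the purchases are given. Fix a path of $n_t:=U_t+W_t$. The total shortfall is minimized by the adapted rule
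\begin{equation}\label{greedy}
X_t=\text{the point of $[0,\bar X]$ nearest to }X_{t-1}+\min\{n_t,n_t/2\},
\end{equation}
which gives $S_t=(X_{t-1}+n_t)^-$. Indeed, assume that the least shortfall after time $t$ is a nonincreasing $1$-Lipschitz function of $X_t$. The shortfall at time $t$ vanishes for $X_t\le X_{t-1}+\min\{n_t,n_t/2\}$ and has slope at least one beyond this point. So \eqref{greedy} is optimal, and the resulting function of $X_{t-1}$ is again nonincreasing and $1$-Lipschitz. Note also that one may take $U_t=0$ whenever $c_t=1$.

\begin{proof}[Proof of the second claim of Theorem~\ref{battery}]
Take the system of Lemma~\ref{qbf}. We use days $0,\ldots,k$, with $H:=2n+3$ and $\bar X:=8n$. The second half of each day consists of a filling period, a draining period, $2n$ active periods and a closing period. The price is $1$ in all periods that are not active, so nothing is bought for them. Let $u_j\in[0,1]^{2n}$ be the purchases for the active periods of day $j$.

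Reveal $r_j$ in the first period of day $j-1$. Then $r_j$ is known when $u_j$ is committed, and it is independent of everything known when $u_{j-1}$ is committed. The intended value of $u_j$ is $(v,\one-v)$, with the variables of date greater than $j$ set to zero.

{\em Rows.} For $j=1,\ldots,k$, the rows of day $j$ are the following equations:
\begin{itemize}
\item the zero row $0=0$;
\item $u_{j',i}+u_{j',n+i}=1$ for $j'\in\{j-1,j\}$ and $i\le n$;
\item $u_{j,i}+u_{j-1,n+i}=1$ for each $v_i$ of date less than $j$;
\item the equations of list $j$, with each term $v_i$ replaced by $u_{j,i}$ and each term $-v_i$ by $u_{j,n+i}-1$.
\end{itemize}
Each row can be written as $a\cdot(u_{j-1},u_j)=b$, where $a\in\{0,1\}^{4n}$ and $b$ is an integer determined by $r_j$. Associate with it the random variable
\[
y:=\tfrac12\big[(\one+a)\cdot(u_{j-1},u_j)-2n-b\big].
\]
If the formula is true, the intended purchases make every $y$ vanish.

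Let the formula be false and the purchases feasible, and let $\Delta'$ be the sum of the absolute errors in the rows. Define $v_i:=u_{j,i}$, where $j$ is the date of $v_i$. This $v$ satisfies the independence condition in Lemma~\ref{qbf}(ii). On all days $j$ from the date of $v_i$ onwards, $|u_{j,i}-v_i|\le\Delta'$ and $|u_{j,n+i}-1+v_i|\le2\Delta'$. So each equation of the lemma has error at most $(2n+1)\Delta'$. The error in a row is $2|y-y_0|$, where $y_0$ belongs to the zero row of the same day. Hence the sum of $E|y|$ over all rows is at least the reciprocal of a fixed polynomial.

{\em Net supply.} In the filling period of day $j-1$, for $j=1,\ldots,k$, an independent fair coin is tossed. On tails nothing changes. On heads, any test in progress is abandoned and a test of a uniformly chosen row $(a,b)$ of day $j$ begins. Until it is abandoned or finished, this test sets
\begin{itemize}
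\item $W_t=2\bar X$ in that filling period and $W_t=-4n$ in the next period,
\item $W_t=-a_i$ in the $i$th of the $4n$ active periods of days $j-1$ and $j$,
\item $W_t=-(5n-|a|_1+b/2)$ in the closing period of day $j$, where it finishes.
\end{itemize}
In all other cases $W_t=0$. The latest $r_j$ and the test in progress, including its value of $b$, form a Markov chain with polynomially many states.

By \eqref{greedy}, the level is $4n$ after the first two periods of a test. An active period with purchase $u$ changes it by $(1+a_i)u/2-a_i\in[-1,1/2]$, so it stays in $[0,6n]$ and no shortfall occurs. Before the closing period of day $j$ the level is $5n-|a|_1+b/2+y$, and the shortfall in that period is $y^-$. There are no other shortfalls.

{\em Prices.} The event that a given row of day $j$ is tested to the end is determined by draws made after noon of day $j-1$. It is therefore independent of $y$. Its probability $\pi$ is at least the reciprocal of four times the number of rows. Define the prices in the active periods so that the total purchase cost is
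\[
\sum_{\rm rows}\tfrac14\pi\,(\one+a)\cdot(u_{j-1},u_j)=\sum_{\rm rows}\pi\Big(\frac y2+\frac{2n+b}4\Big).
\]
These prices lie in $[0,1/2]$, because the probabilities of the rows of one day add up to at most $1/2$. Since $y^-+y/2=|y|/2$, the expected total cost is
\[
\sum_{\rm rows}\pi\,\frac{2n+Eb}4+\frac12\sum_{\rm rows}\pi\,E|y|.
\]
The first sum can be computed in polynomial time. The optimum value equals it if the formula is true, and exceeds it by at least the reciprocal of a fixed polynomial if the formula is false.
\end{proof}

The same instances prove hardness for the constant lead time $\gamma(t)=(t-3H)^+$. The purchases $u_j$, $j\ge1$, are then committed during the first half of day $j-1$ after $r_j$ is revealed, and so with the same information as before.

\section{Nested dual dynamic programming}\label{sec:algo}

This section proves Theorem~\ref{upper}. The algorithm generates cuts in the augmented space of \eqref{be}, but it asks for accuracy only on $N$-dimensional slices on which the pending controls are fixed.

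We use the ellipsoid method in the following form; see \cite[Section~3.2]{gls88}. Given $n\ge1$ and $\alpha\in(0,1/2]$, the method generates at most $Cn^2\log(2n/\alpha)$ trial points $y_i\in[0,1]^n$, starting from the centre, and receives a vector $v_i$ after each of them. On termination, the set
\[
\{y\in[0,1]^n\mid v_i\cdot(y-y_i)<0\ \text{ for all }i\}
\]
has volume less than $\alpha^n$. For rational $v_i$, the method runs in polynomial time, and the sizes of the $y_i$ are polynomial in $n$ and $\log(1/\alpha)$.

Put $\delta:=\eps/T$ and $\alpha:=\delta/(24Ld)$. Let $Z$ be the coarsest regular grid on $[-1,2]^N$ that contains the corners and whose mesh $h$ satisfies $LNh^2/8\le\delta/3$. It has at most $2+2\sqrt{NL/\delta}\le4\sqrt{NL/\delta}$ points per side, and hence at most $(16NTL/\eps)^{N/2}$ points.

For each $t<T$ and $\theta$, the algorithm keeps a list of affine functions of $(x,u_{\PP_t\cup\CC_t})$, initially empty. Let $\hat Q_t(\cdot,\theta)$ be their maximum, let $\hat J_t$ be the minimum of $\hat Q_t$ over $u_{\CC_t}$ in the unit cube, and let $\hat J_T:=0$. Let $\tilde Q_t$ be defined like $Q_t$ in \eqref{be}, with the current $\hat J_{t+1}$ in place of $J_{t+1}$. Given a value $w$ of $u_{\PP_t}$, the procedure $\mathrm{Slice}(t,w)$ is as follows.

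\begin{enumerate}
\item[0.] {\bf Initialization:} Return if $t=T$ or if $\mathrm{Slice}(t,w)$ has been called before. Otherwise, for each $\theta$ and each $z\in Z$, run the ellipsoid method in the variables $y=(x,u_{\CC_t})$. Treat each trial point $y_i$ by steps 1 and 2, with $u:=(w,u_{\CC_t})$.
\item {\bf Forward step:} Call $\mathrm{Slice}(t+1,u_{\PP_{t+1}})$.
\item {\bf Backward step:} Query $(t+1,x,u_{t+1})$. Add to the list of $(t,\theta)$ an affine function $\ell_i$ that minorizes $\tilde Q_t(\cdot,\theta)$ on the unit cube and is within $\delta/3$ of it at $(x,u)$. Let $v_i$ be the gradient with respect to $y$ of $\ell_i+\frac L2|x-z|^2$ at $y_i$.
\end{enumerate}

The algorithm calls $\mathrm{Slice}(0,\emptyset)$ and returns $E\hat J_0(X_0,\theta_0)$. After step 1, the functions $\hat J_{t+1}$ and $\tilde Q_t$ are finite and convex. By the subdifferential rules for sums and partial minima, the query determines the value and a subgradient of $\tilde Q_t$ at $(x,u)$. So step 2 can be carried out, even without the tolerance.

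\begin{lemma}\label{slice}
At all times, $\hat Q_t\le Q_t$ and $\hat J_t\le J_t$ on the unit cubes. Once $\mathrm{Slice}(t,w)$ has returned,
\[
\hat J_t(x,w,\theta)\ge J_t(x,w,\theta)-(T-t)\delta\qquad\text{for all $x\in[0,1]^N$ and all $\theta$}.
\]
\end{lemma}

\begin{proof}
The first claim follows by backward induction from the monotonicity of \eqref{be}. The second is trivial for $t=T$. Assume it for $t+1$, and fix $\theta$ and $z\in Z$. At each trial point, $\ell_i\ge Q_t-e$ with $e:=(T-t-1)\delta+\delta/3\le L$.

Let $\varphi$ and $\hat\varphi$ be the functions of $y$ obtained by adding $\frac L2|x-z|^2$ to $Q_t$ and to the final $\hat Q_t$, with $w$ and $\theta$ fixed. Denote their minima over the unit cube by $V(z)$ and $\hat V(z)$. The oscillation of $\varphi$ on the cube is at most $L\sqrt N+LT\sqrt M+2LN\le3Ld$. Let $\hat y$ minimize $\hat\varphi$. By the volume bound, there are a point $y'$ of the cube and an index $i$ such that $y:=(1-\alpha)\hat y+\alpha y'$ satisfies $v_i\cdot(y-y_i)\ge0$. Convexity gives
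\[
V(z)-e\le\varphi(y_i)-e\le\hat\varphi(y)\le(1-\alpha)\hat V(z)+\alpha(V(z)+3Ld).
\]
Consequently, for $z\in Z$,
\[
V(z)-\hat V(z)\le e+2\alpha(e+3Ld)\le e+\delta/3.
\]

Now
\[
V(z)=\min_{x\in[0,1]^N}\{J_t(x,w,\theta)+\tfrac L2|x-z|^2\},
\]
and similarly for $\hat V$ with $\hat J_t$. These formulas define $V$ and $\hat V$ on $\reals^N$. The function $V$ is convex and $\hat V-\frac L2|\cdot|^2$ is concave. By multilinear interpolation, every $z\in[-1,2]^N$ is a convex combination $\sum_j\mu_jz_j$ of grid points with $\sum_j\mu_j|z_j-z|^2\le Nh^2/4$. Therefore
\[
V(z)-\hat V(z)\le e+\delta/3+LNh^2/8\le(T-t)\delta\qquad\text{on }[-1,2]^N.
\]
Given $x\in[0,1]^N$, take a subgradient $v$ of $J_t(\cdot,w,\theta)$ at $x$ and put $z:=x+v/L$. Then $z\in[-1,2]^N$, and $x$ attains the minimum in $V(z)$. Thus
\[
J_t(x,w,\theta)=V(z)-\tfrac L2|x-z|^2\le\hat V(z)-\tfrac L2|x-z|^2+(T-t)\delta\le\hat J_t(x,w,\theta)+(T-t)\delta.\qedhere
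\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{slice}, the algorithm has accuracy $T\delta=\eps$. A call that does not return at once generates at most $R$ trial points of its own. Let $n_t$ be the total number of trial points at time $t$. If $\PP_t=\emptyset$, there is only one slice at time $t$, so $n_t\le R$.

Otherwise, every call $\mathrm{Slice}(t,w)$ is nested in the treatment of a trial point at the parent time $t^*$. Pending controls are passed on unchanged, so by \eqref{parent}, $w$ is a subvector of the vector $u$ of that trial point. There are thus at most $n_{t^*}$ distinct slices at time $t$, and $n_t\le Rn_{t^*}$. The iterated parents of $t$ form a relay together with $t$, so $n_t\le R^D$. Each trial point costs one query, which gives the bound $TR^D$.

For rational polyhedral costs, step 2 is a linear program whose size is polynomial in the input size and the sizes of the lists. Its dual solution gives a supporting affine function of $\tilde Q_t$. Round its slopes towards zero to multiples of $\delta/(12d)$. Lower its constant term by $\delta/12$ and round it down to such a multiple. The result satisfies the conditions of step 2. By induction, all slopes lie in $[-L,L]$, and each cut is within $\eps$ of $Q_t$ at its trial point. All cuts therefore have polynomial size, and the bound on the running time follows.
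\end{proof}

\begin{remark}
The procedure also yields decisions. At time $t$, fix the current $(x,w,\theta)$ and run the ellipsoid method in $u_{\CC_t}$ alone, without the quadratic term. If $\CC_t=\emptyset$, carry out step 1 only. The volume argument in Lemma~\ref{slice} shows that the trial point with the least value $\ell_i(y_i)$ minimizes $Q_t$ within $\eps$. After observing $\xi_{t+1}$, choose $X_{t+1}$ to minimize $K_{t+1}+\hat J_{t+1}$. By Lemma~\ref{slice}, this loses at most another $\eps$. The resulting policy is $2T\eps$-optimal.
\end{remark}

\end{document}
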